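\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\scan}{\texttt{scan}}
\newcommand{\update}{\texttt{update}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\fld}[1]{\mathit{#1}}

\title{Wait-Free Snapshots from Bounded Registers:\\ Optimal Space and a Time-Space Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $M$-component snapshot object lets each of $n$ processes update any one of $M$ values or scan all of them atomically. As a tool for test-and-set, Giakkoupis, Helmi, Higham and Woelfel gave an obstruction-free implementation from $M+1$ bounded registers. With unbounded registers, $M$ suffice. We prove that for $2\le M<n$ the number of bounded registers needed is exactly $M+1$. There is no obstruction-free implementation from $M$ bounded registers, however large they are, and there is a deterministic wait-free implementation from $M+1$.

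We also bound the cost in time of using few registers. Suppose that $M+r<n$ bounded registers are available, and that each component has a finite domain of at least $r+2$ values. The optimal step complexity of a scan is $2^{\Theta(n)}$ for $r=1$. It lies between $2^{\Omega(n^{1/r})}$ and $2^{O(n^{1/r}\log n)}$ for every fixed $r$, and it is $n^{\Theta(\log n)}$ for $r=\lceil\log n\rceil$. It is polynomial if and only if $r=n^{\Omega(1)}$. The lower bounds also hold for randomized implementations that never err, against an adaptive adversary, when the expected cost is measured from the worst reachable configuration.
\end{abstract}

\section{Introduction}

An \emph{$M$-component snapshot} object stores a vector of $M$ values from a domain $D$. The operation $\update(i,x)$ sets the $i$-th component to $x$, and $\scan()$ returns the whole vector. We study linearizable implementations of this object from atomic registers, for $n$ asynchronous processes. Any process may update any component, any number of times. Throughout, $D$ is finite and has at least two elements.

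An implementation is \emph{wait-free} if every operation ends after finitely many steps of its caller. It is \emph{obstruction-free} if this is guaranteed whenever the caller runs alone. For registers of unbounded size, the space complexity is well understood. Fatourou, Fich and Ruppert~\cite{FFR07} showed that $M$ registers are necessary when $M<n-1$, and that $M$ registers suffice for a wait-free implementation with $O(Mn)$ steps per operation. This running time is optimal for $M$ registers. They also showed that, for any fixed number of registers, the time of a scan grows without bound with $n$~\cite{FFR06}.

Unbounded registers allow every write to carry a new sequence number. If a register is \emph{bounded}, that is, has finitely many possible values, then equal reads do not imply that nothing happened in between. This is the ABA problem, and Aghazadeh and Woelfel~\cite{AW15} proved that detecting such changes exactly takes $\Omega(n)$ bounded registers. The classical bounded wait-free snapshots~\cite{AADGMS93,And94,AR98} also use $\Omega(n)$ registers, and we know of no earlier one that uses fewer. Ovens~\cite{Ove22} proved space lower bounds for scannable objects, and Wei and Yavari~\cite{WY26} for multi-word registers. Their bounds concern base objects with small domains, while ours hold for all finite domains.

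The closest work is that of Giakkoupis, Helmi, Higham and Woelfel~\cite{GHHW16}. For their space-optimal test-and-set they implemented a snapshot from only $M+1$ bounded registers. Compared with the unbounded solution, it uses one more register and is only obstruction-free. We show that the extra register is necessary, and that it is enough even for wait-freedom.

\begin{theorem}\label{thm:space}
Let $2\le M<n$. Every obstruction-free or randomized wait-free implementation of an $M$-component snapshot object from bounded registers uses at least $M+1$ registers. There is a deterministic wait-free implementation from $M+1$ bounded registers.
\end{theorem}

This implementation takes exponential time. It belongs to a family of implementations that become faster as the number $r$ of extra registers grows.

\begin{theorem}\label{thm:upper}
Let $r,h\ge1$ be integers with $M+r\le n$ and $\binom{r+h}{r}>n$. Let $K=((r+1)(n+1))^h$; if $r=1$, one may take $K=4^n$ instead. There is a deterministic wait-free implementation of an $M$-component snapshot object from $M+r$ registers of $O(M\log(M|D|)+n\log K)$ bits, in which each operation takes $O(n^5K)$ steps.
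\end{theorem}

Our main result is that running times of this kind cannot be avoided. No lower bound that ignores register size could show this, because of the $O(Mn)$ upper bound above.

\begin{theorem}\label{thm:lower}
Let $M\ge2$, $r\ge1$, $M+r<n$ and $|D|\ge r+2$. Let $b\ge1$ and $L\ge0$ be integers with
\begin{equation}\label{eq:n}
 n\ \ge\ 2+\binom{r+1}{2}+\bigl(r^2(b-1)+1\bigr)\binom{r+L+1}{r}.
\end{equation}
In every implementation of an $M$-component snapshot object from at most $M+r$ bounded registers, the step complexity of \scan{} is at least $(b+1)^L/n$. This includes randomized implementations that are linearizable in every execution. For them, step complexity is the expected cost against an adaptive adversary from the worst reachable configuration.
\end{theorem}

Together, the two bounds give the following tradeoff.

\begin{corollary}\label{cor:tradeoff}
Let $M\ge2$, $r\ge1$, $M+r<n$ and $|D|\ge r+2$. Let $T$ be the optimal step complexity of \scan{} for implementations from $M+r$ bounded registers. The following hold for large $n$.
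\begin{enumerate}
\item[(a)] If $r=1$, then $2^{n-5}/n\le T\le O(n^54^n)$.
\item[(b)] If $r$ is fixed, then $2^{\Omega(n^{1/r})}\le T\le 2^{O(n^{1/r}\log n)}$.
\item[(c)] If $r\ge\log n$, then $n^{\eta/80-2}\le T\le n^{O(\eta)}$, where $\eta=\log n/\log(1+r/\log n)$.
\item[(d)] $T$ is polynomial in $n$ if and only if $r=n^{\Omega(1)}$.
\end{enumerate}
\end{corollary}

The condition on $D$ holds whenever a component can store a process identifier, as in~\cite{GHHW16}. We do not determine the base of the exponential in (a). For fixed $r\ge2$, a factor of $\log n$ remains between the exponents in (b).

The corollary also limits a second result of~\cite{GHHW16}. That paper turns obstruction-free algorithms with short solo executions into randomized ones that use the same registers and take polynomial time against an \emph{oblivious} adversary. Its snapshot has solo executions of length $O(M)$. By (d), no transformation can make that snapshot run in polynomial expected time from every reachable configuration against an \emph{adaptive} adversary. This remains true if the transformation may add $n^{o(1)}$ bounded registers and enlarge all registers by any finite amount.

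Section~\ref{sec:model} fixes the model, and Section~\ref{sec:tradeoff} derives the corollary. Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, whose case $r=1$, $h=n$ is the upper bound of Theorem~\ref{thm:space}. Section~\ref{sec:lower} proves both lower bounds.

\section{Model and Preliminaries}\label{sec:model}

There are $n$ processes with distinct identifiers. They share atomic multi-writer registers. The number of values of a bounded register may depend on $n$, $M$ and $D$ in any way. Local memory is unrestricted and persists between operations. Logarithms are to base 2.

A \emph{step} is an invocation, a response, a read or a write. Only reads and writes are counted. In a randomized implementation, a process may follow each step with a local random choice among countably many outcomes. An \emph{execution} is a finite sequence of steps from the initial configuration, together with random outcomes of positive probability. An extension of an execution is \emph{$P$-only} if all added steps are by processes in $P$.

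A process is \emph{idle} if it has no pending operation. It \emph{covers} a register if its next step is a write to that register. A \emph{block write} to a set $Y$ of covered registers consists of one such write to each register of $Y$. A \emph{collect} of an array reads its entries one at a time.

A \emph{linearization} of an execution is a sequence of all its completed operations and some of its pending ones. It must respect the order of non-overlapping operations, and when performed sequentially it must give each completed operation its actual response. We require that every execution has a linearization.

An implementation is \emph{solo-terminating} if, after any execution, a process that runs alone finishes its operation with probability 1. Obstruction-free and randomized wait-free implementations are solo-terminating.

An \emph{adaptive adversary} sees the execution so far, and chooses which process moves next and which operations are invoked. Consider an execution $E$, a process $p$, an adaptive adversary that takes over after $E$, and the expected number of steps in the first scan that $p$ invokes after $E$. The \emph{step complexity} of \scan{} is the supremum of this quantity. For deterministic implementations it is the usual worst case. All implementations in this paper are assumed to be solo-terminating.

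\section{The Time-Space Tradeoff}\label{sec:tradeoff}

We derive Corollary~\ref{cor:tradeoff} from Theorems~\ref{thm:upper} and~\ref{thm:lower}. Since $r<n$, the first of these gives $T\le n^{O(h)}$ whenever $\binom{r+h}{r}>n$.

For (a), use $K=4^n$ in the upper bound, and $b=1$, $L=n-5$ in the lower bound.

For (b), let $h=\lceil rn^{1/r}\rceil$, so that $\binom{r+h}{r}\ge(1+h/r)^r>n$. For the lower bound, let $b=1$ and $L=\lfloor(n/2)^{1/r}\rfloor-2$. Then $\binom{r+L+1}{r}\le(L+2)^r\le n/2$, so \eqref{eq:n} holds for large $n$.

For (c), put $x=r/\log n\ge1$. Then $1\le\eta\le\log n$ and $(1+x)^\eta=n$. The function $t\mapsto(1+r/t)^t$ is strictly increasing. So for $h=\lceil\eta\rceil+1$,
\[
\binom{r+h}{h}\ge(1+r/h)^h>(1+r/\eta)^\eta\ge n,
\]
which gives the upper bound. The lower bound is trivial unless $\eta\ge160$, and then $2\le r\le n^{1/8}$ for large $n$. Let $b=\lfloor n^{1/4}\rfloor$, $\lambda=\lfloor\eta/20\rfloor$ and $L=\lambda-1$. We have $r/\eta=x\log(1+x)\le x^2$ and $e(1+20x^2)\le64(1+x)^2\le(1+x)^8$. Hence
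\[
\binom{r+\lambda}{r}\le\bigl(e(1+r/\lambda)\bigr)^\lambda
\le\bigl(e(1+20r/\eta)\bigr)^{\eta/20}\le(1+x)^{2\eta/5}=n^{2/5}.
\]
Also $2+\binom{r+1}{2}\le\binom{r+2}{2}\le\binom{r+\lambda}{r}$. So the right side of \eqref{eq:n} is at most $r^2b\,n^{2/5}\le n$, and $T\ge n^{L/4-1}\ge n^{\eta/80-2}$.

For $r\ge\log n$, part (d) follows from (c), because $\eta=O(1)$ exactly when $r=n^{\Omega(1)}$. The right side of \eqref{eq:n} increases with $r$. So the values of $b$ and $L$ chosen for $r=\lceil\log n\rceil$ serve for all smaller $r$, and give $T\ge n^{\Omega(\log n)}$ there.

\section{Wait-Free Snapshot Implementation}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. The implementation, shown in Figure~\ref{fig:alg}, uses arrays $A[1..M]$ and $S[1..r]$ and the constant $F=2rnK$. Register $A[i]$ holds the value of component $i$ and some control fields. Each register of $S$ holds a \emph{chain}: a sequence of pairs $(p,c)$, where the $p$ are distinct processes and $c\in\{0,\dots,F\}$. Updaters \emph{clear} $S$ by writing the empty chain $\varepsilon$ to all its registers. Scanners \emph{append} themselves to chains that they have read.

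A fixed tree tells a scanner which chain to extend and where to write it. Its nodes are the non-increasing words of length at most $h$ over $\{1,\dots,r\}$. There are $\binom{r+h}{r}\ge n+1$ of them. The root is the empty word, and the children of $x$ are the nodes $x1,x2,\dots$, in this order. Let $\rank(y)$ be the position of $y$ in preorder, starting from 0. For a node $y$ other than the root, let $\last(y)$ be its last letter. Such a node is \emph{on} in an array $s$ of chains if $s[\last(y)]$ has length at least $\rank(y)$.

\begin{figure}[p]
\small
\textbf{Shared registers.} Each $A[i]$ holds a record $(\fld{val},\fld{id},\fld{bit},\fld{view},\fld{tag},\fld{seen})$, with $\fld{view}\in D^M$, $\fld{tag}\in\{0,\dots,M\}$ and $\fld{seen}\in\{0,\dots,M\}^M$. Initially $\fld{val}$ is the initial value of component $i$, $\fld{id}=\bot$, and the other fields are arbitrary. Each $S[j]$ is initially $\varepsilon$.

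\smallskip
\textbf{Persistent local variables.} $\fld{bit}_p[1..M]$ and $\fld{ctr}_p$, all initially 0.

\begin{tabbing}
000\=\quad\quad\=\quad\quad\=\kill
$\update(i,x)$\\
1\>$\fld{view}:=\scan()$\\
2\>$e:=\mathrm{collect}(A)$\\
3\>$\fld{seen}:=(e[1].\fld{tag},\dots,e[M].\fld{tag})$\\
4\>$\fld{tag}:=\min\bigl(\{0,\dots,M\}\setminus\{e[j].\fld{seen}[i]:1\le j\le M\}\bigr)$\\
5\>\textbf{for} $j=1,\dots,r$ \textbf{do} $S[j].\mathrm{write}(\varepsilon)$\\
6\>$\fld{bit}_p[i]:=1-\fld{bit}_p[i]$\\
7\>$A[i].\mathrm{write}\bigl((x,p,\fld{bit}_p[i],\fld{view},\fld{tag},\fld{seen})\bigr)$\\[6pt]
$\scan()$\\
8\>$\fld{movers}:=\emptyset$\\
9\>$a:=\mathrm{collect}(A)$\\
10\>\textbf{repeat} $M$ \textbf{times} \texttt{check}()\\
11\>\textbf{repeat} $F$ \textbf{times}\\
12\>\>$s:=\mathrm{collect}(S)$\\
13\>\>\textbf{if} $p$ occurs in no chain of $s$ \textbf{then} \texttt{append}$(s)$\\
14\>\>\textbf{else if} \texttt{quiet}$(s)$ \textbf{then return} $(a[1].\fld{val},\dots,a[M].\fld{val})$\\
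15\>\textbf{repeat} $M+1$ \textbf{times} \texttt{check}()\\
16\>choose $i$ that maximizes $|\{j\ne i: a[i].\fld{seen}[j]=a[j].\fld{tag}\}|$\\
17\>\textbf{return} $a[i].\fld{view}$\\[6pt]
\texttt{check}()\\
18\>$a':=\mathrm{collect}(A)$\\
19\>\textbf{if} $a'\ne a$ \textbf{then} choose $i$ with $a'[i]\ne a[i]$, and\\
20\>\>\textbf{if} $a'[i].\fld{id}\in\fld{movers}$ \textbf{then} end the scan, returning $a'[i].\fld{view}$\\
21\>\>\textbf{else} add $a'[i].\fld{id}$ to $\fld{movers}$ and resume the scan at Line 9\\[6pt]
\texttt{quiet}$(s)$\\
22\>\textbf{repeat} $n$ \textbf{times}\\
23\>\>\texttt{check}(); \texttt{check}()\\
24\>\>\textbf{if} $\mathrm{collect}(S)\ne s$ \textbf{then return} false\\
25\>\textbf{return} true\\[6pt]
\texttt{append}$(s)$\\
26\>$y:=$ the root; $\sigma:=\varepsilon$\\
27\>\textbf{while} some child of $y$ is on in $s$ \textbf{do}\\
28\>\>$y:=$ the last such child; $\sigma:=s[\last(y)]$\\
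29\>$z:=$ the node of rank $\rank(y)+1$\\
30\>$\fld{ctr}_p:=(\fld{ctr}_p+1)\bmod(F+1)$\\
31\>$S[\last(z)].\mathrm{write}\bigl(\sigma\cdot(p,\fld{ctr}_p)\bigr)$
\end{tabbing}
\caption{A snapshot from $M+r$ bounded registers, code for process $p$.}\label{fig:alg}
\end{figure}

\subsection{Intuition for Correctness}

In the algorithm of~\cite{GHHW16}, every operation writes its caller's identifier to one extra register. A scanner whose identifier survives there knows that no complete update has taken place. A scanner whose identifier disappears learns nothing, since another scanner may have erased it.

Here a scanner learns something in both cases. Scanners alone can write to $S$ only a bounded number of times. So a scanner that witnesses many writes to $S$ knows that $A$ was written, even if $A$ always looked the same. It then uses the tags to find a record that was rewritten, and borrows the view stored there. Conversely, other processes can rewrite a given chain containing $p$ only a few times while $p$ does not write. So a scanner that keeps seeing the same such chain knows that there was a period without a complete update.

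Repeated collects and borrowed views are due to Afek et al.~\cite{AADGMS93}. The use of an alternating bit together with a write to $S$ before each write to $A$ is taken from~\cite{GHHW16}. The tags follow the bounded time-stamp idea of Israeli and Li~\cite{IL93} and Israeli and Shaham~\cite{IS92}. The walk down the tree resembles a read of the max register of Aspnes, Attiya and Censor-Hillel~\cite{AAC12}, and the way nodes share registers resembles Griewank's binomial checkpointing~\cite{Gri92}.

\subsection{Notation and Terminology}

A write in Line 5 is a \emph{clearing write}, and a complete execution of Line 5 is a \emph{clearing}. A write in Line 31 is an \emph{append at $z$}. In Line 29, the chain $\sigma$ has length at least $\rank(y)$ and does not contain $p$. So $\rank(y)\le n-1$, node $z$ exists, and the value written is a chain. \emph{An append at $z$ writes a chain of length at least $\rank(z)$.}

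An \emph{attempt} of a scan starts at Line 9 and lasts until the scan returns or resumes at Line 9. An \emph{interval} is a contiguous part of an execution. It may begin while processes are in the middle of operations.

\subsection{Proof of Correctness}

The first two lemmas show that many writes to $S$ imply an update.

\begin{lemma}\label{lem:appends}
An interval without clearing writes contains fewer than $K$ writes to $S$.
\end{lemma}

\begin{proof}
Let $\beta=(r+1)(n+1)$. Call an interval \emph{confined to $x$} if each write to $S$ in it is an append at a proper descendant of node $x$. We show by induction on $k$ that, if $x$ has length $h-k$, such an interval contains at most $\beta^k-1$ writes to $S$. The case of the root gives the lemma for $K=\beta^h$. For $k=0$ there are no proper descendants.

Let $k\ge1$. A write to $S[j]$ in the interval is an append at a node $z$ that ends in $j$. Words are non-increasing, so $z$ lies in the subtree of a child $xj'$ with $j'\ge j$. Hence $\rank(z)\ge\rank(xj)$, and $xj$ is on in $S$ after the write. Thus no child of $x$ is ever turned off.

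Mark the at most $r$ writes that turn a child of $x$ on. They divide the rest of the interval into at most $r+1$ \emph{phases}, in each of which the set of children that are on is constant. In each phase, also mark the first write to $S$ by each process. In total, at most $r+(r+1)n=\beta-1$ writes are marked.

Consider an unmarked append at $z$, and let $y$ be the node where its walk ended. Node $z$ is not a child of $x$ that is off, since the append would turn that child on. As $z$ is a proper descendant of $x$, its predecessor $y$ lies in the subtree of $x$, so the walk visited $x$. The collect used by the walk lies inside the phase, because its process has already written in the phase. Hence the walk saw correctly which children of $x$ are on.

If no child were on, we would have $y=x$ and $z=x1$, which was excluded. So let $xj$ be the last child that is on in this phase. Then $y$ lies in the subtree of $xj$. Therefore $z$ is a proper descendant of $xj$, or is the child $x(j+1)$. The latter is off, and so is excluded.

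It follows that each of the at most $\beta$ stretches left by removing the marked writes is confined to a child of $x$. The number of writes is therefore at most $\beta-1+\beta(\beta^{k-1}-1)=\beta^k-1$.

Now let $r=1$ and $K=4^n$. Here an append extends the chain that was read from $S[1]$. For each process $p$, let $\lambda_p=1$ until $p$ first writes to $S[1]$ in the interval. Afterwards, let $\lambda_p$ be one more than the least length that $S[1]$ has had since $p$ last wrote to it. If $p$ now writes a chain of length $\ell$, then $\ell\ge\lambda_p$. This write raises $\lambda_p$ to $\ell+1$, and any other $\lambda_q$ that changes is lowered to $\ell+1$. Consider the vector that counts the processes with $\lambda$-value $1,2,\dots,n+1$. It decreases lexicographically with each write, and there are only $\binom{2n}{n}<4^n$ such vectors.
\end{proof}

\begin{lemma}\label{lem:busy}
An interval with at least $F$ writes to $S$ contains a clearing and a write to $A$.
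\end{lemma}

\begin{proof}
By Lemma~\ref{lem:appends}, any $K$ consecutive writes to $S$ include a clearing write. So the interval has at least $2rn$ clearing writes, and one process performs at least $2r$ of them. These include a whole clearing. They also belong to at least two updates, so that process executes Line 7 in the interval.
\end{proof}

\begin{lemma}\label{lem:rewrite}
Suppose that two reads of $A[i]$ return the same record, and that $A[i]$ is written between them. Then an entire update that writes this record to $A[i]$ lies between the two reads.
\end{lemma}

\begin{proof}
The second read returns a record written by some process $q$. The record contains $q$'s identifier, so the first read obtained it from an earlier write by $q$. The two writes carry the same bit, so $q$ wrote to $A[i]$ between them. That intermediate write follows the first read, and the update seen by the second read was invoked later still.
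\end{proof}

The next two lemmas justify the values returned in Lines 14 and 17.

\begin{lemma}\label{lem:quiet}
If a scan returns in Line 14, then $A=a$ at some point during that scan.
\end{lemma}

\begin{proof}
Let $p$ be the scanner, and let $\sigma=s[j]$ be a chain containing $p$. In Lines 12 and 24, $p$ reads $\sigma$ from $S[j]$ a total of $n+1$ times. Let $I$ be the interval from the first of these reads to the last. Process $p$ does not write in $I$. We claim that one of the $n$ gaps between these reads contains no write to $S[j]$.

Suppose not. Let $\ell\le n$ be the length of $\sigma$, and let $\sigma_k$ be its prefix of length $k$. Let $w_k$ count the writes of $\sigma_k$ to registers of $S$ during $I$. The last write to $S[j]$ in each gap writes $\sigma$, so $w_\ell\ge n$.

Let $2\le k\le\ell$, and take two consecutive writes of $\sigma_k$ in $I$. They are appends by the same process with the same counter value. That process therefore performs at least $F$ other appends after the first write and before the collect for the second. By Lemma~\ref{lem:busy}, a clearing lies in this period. The collect nevertheless reads the non-empty chain $\sigma_{k-1}$. So $\sigma_{k-1}$ is written between the two writes of $\sigma_k$. Hence $w_{k-1}\ge w_k-1$, and so $w_k\ge1$ for all $1\le k\le\ell$. But only $p$ can write the prefix that ends with $p$'s pair. This proves the claim.

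A gap without a write to $S[j]$ contains no entire update. It does contain the two collects of Line 23, and both return $a$. By Lemma~\ref{lem:rewrite}, no $A[i]$ is written between its reads in these collects. So $A=a$ between the two collects.
\end{proof}

\begin{lemma}\label{lem:borrow}
If a scan returns in Line 17, then an entire update that writes the chosen record $a[i]$ lies within that scan.
\end{lemma}

\begin{proof}
In the final attempt, all collects of $A$ return $a$. Let $c_0,\dots,c_M$ be those of Lines 9 and 10, and let $c'_M,\dots,c'_0$ be those of Line 15, both in order of time. Let $W_k$ be the set of indices $i$ such that $A[i]$ is written between its reads in $c_k$ and $c'_k$.

Each of the $F$ iterations of Lines 12--14 contains a write to $S$, because the scanner either appends or sees $S$ change. By Lemma~\ref{lem:busy}, $W_M$ is not empty. Since $\{1,\dots,M\}\supseteq W_0\supseteq\dots\supseteq W_M$, there is a $k$ with $W_k=W_{k+1}$. Call this set $W$.

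For $j\notin W$, we have $A[j]=a[j]$ from the end of $c_k$ to the start of $c'_k$. For $i\in W$, apply Lemma~\ref{lem:rewrite} to $c_{k+1}$ and $c'_{k+1}$. It gives an entire update within that period that writes $a[i]$. In Line 2 this update reads $a[j]$ for every $j\notin W$. By Lines 3 and 4,
\[
a[i].\fld{seen}[j]=a[j].\fld{tag}\quad\text{and}\quad a[j].\fld{seen}[i]\ne a[i].\fld{tag}\qquad(i\in W,\ j\notin W).
\]
So the count in Line 16 is at least $M-|W|$ for indices in $W$, and at most $M-|W|-1$ for the others. The chosen index is therefore in $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Linearize each update at its write in Line 7. We show that every completed scan, including those called in Line 1, returns the $\fld{val}$ fields that $A$ had at some point during that scan. The scan is linearized at that point. We use induction on the order in which scans finish.

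For Line 14 the claim is Lemma~\ref{lem:quiet}. For Line 17, Lemma~\ref{lem:borrow} shows that the result is that of a scan nested inside this one, so the induction hypothesis applies. In Line 20, the record $a'[i]$ was written during the current attempt, by a process that also wrote to $A$ during an earlier attempt. The update that wrote $a'[i]$ began after that earlier write, so again the result is that of a nested scan.

Each restart adds a new process to $\fld{movers}$, so a scan makes at most $n+1$ attempts. Each takes $O(M^2+Fn(M+r))=O(n^4K)$ steps. An update takes $M+r+1$ steps in addition to its scan. A record has $O(M\log(M|D|)+\log n)$ bits, and a chain has $O(n\log K)$ bits.
\end{proof}

\section{Lower Bounds for Bounded Registers}\label{sec:lower}

We now prove Theorem~\ref{thm:lower} and the lower bound of Theorem~\ref{thm:space}. The proof uses covering, as introduced by Burns and Lynch~\cite{BL93}. Like the ABA lower bound of~\cite{AW15}, it exploits the fact that the contents of bounded registers must recur.

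\subsection{Intuition for the Proof}

Call a process passive if it is scanning, or if its update has already taken effect. A register covered by a passive process cannot reliably store a later update. Hence, with $M+r$ registers, passive processes cover at most $r$ registers at a time. We show that if scans are fast, then such a cover can always be enlarged.

Suppose that a cover of a set $X$ cannot be enlarged. Then scanners write only to $X$, where other processes can erase their writes again and again. We construct a configuration in which the first two components both have a certain value $d$. However, each individual register value in it can also be produced, any number of times, in executions where the two components never equal $d$ together. A scanner that sees only such values cannot return, since it may have been shown them one at a time. The values that it writes can be produced in the same way, so they do not help other scanners either.

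Thus no scan returns as long as information flows only from lower-numbered to higher-numbered scanners. A recursive schedule maintains this condition for $(b+1)^L$ writes.

\subsection{Notation and Terminology}

An update is \emph{spent} in an execution $E$ if it appears in every linearization of $E$. In particular, completed updates are spent. Execution $E$ is \emph{settled} if all its updates are spent. A process is \emph{passive} if its pending operation is a scan or a spent update. A \emph{$k$-cover} is a set of $k$ passive processes that cover $k$ distinct registers.

\begin{observation}\label{obs:prefix}
Let $E'$ extend $E$. Every linearization of $E'$ has a prefix that is a linearization of $E$. So an update that is spent in $E$ remains spent in $E'$, and is linearized before every operation invoked after $E$.
\end{observation}

\begin{proof}
Take the shortest prefix that contains all operations completed in $E$. An operation invoked after $E$ follows all of these, so it is not in the prefix.
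\end{proof}

We treat both lower bounds together. Suppose, for a contradiction, that there is a solo-terminating implementation from at most $M+r$ bounded registers, where $M\ge2$, $M+r<n$ and $\{0,\dots,r+1\}\subseteq D$, and that one of the following holds:
\begin{itemize}
\item $r=0$, in which case we set $b=1$ and $L=0$; or
\item $r\ge1$, inequality \eqref{eq:n} holds, and the step complexity of \scan{} is less than $(b+1)^L/n$.
\end{itemize}
Define
\[
g=r^2(b-1)+1,\qquad n_0=2,\qquad n_{k+1}=n_k+k+g\binom{k+L}{k}.
\]
Then $n_k\ge k+2$, and $n_{r+1}$ equals the right side of \eqref{eq:n}. For $r=0$ we have $n_1=3$. So $n\ge n_{r+1}$ in both cases. The main work is the following lemma.

\begin{lemma}\label{lem:cover}
Let $0\le k\le r+1$. Let $E$ be settled, and let $P$ be a set of $n_k$ processes that are idle after $E$. Then $E$ has a $P$-only extension, whose new updates write values in $\{0,\dots,k\}$, after which $k$ processes of $P$ form a $k$-cover and the others in $P$ are idle.
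\end{lemma}

We first finish the proof assuming this lemma, by a perturbation argument in the style of Jayanti, Tan and Toueg~\cite{JTT00}.

\begin{proof}[Proof of Theorem~\ref{thm:lower} and of the lower bound in Theorem~\ref{thm:space}]
Apply Lemma~\ref{lem:cover} to the empty execution with $k=r+1$. Let $z$ be a member of the resulting cover, and let $u_1,\dots,u_M$ be idle processes. Let $u_1$ update all components to 0.

Suppose that, for all $j<i$, process $u_j$ has been stopped inside $\update(j,1)$, and that these processes and the cover together cover a set $Y$ of $r+i$ registers. Run $u_i$ alone in $\update(i,1)$. Assume that it finishes without writing outside $Y$. Perform a block write to $Y$, and let $z$ finish its operation and then scan, all alone. Process $z$ cannot distinguish this execution from the one in which $u_i$'s update is omitted. By Observation~\ref{obs:prefix}, it must return 1 in component $i$ in the first and 0 in the second. This is impossible, so we can stop $u_i$ when it covers a register outside $Y$.

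After step $i=M$, there are $M+r+1$ distinct covered registers, a contradiction.
\end{proof}

\subsection{Scans That Cannot Return}

We prove Lemma~\ref{lem:cover} by induction on $k$. The case $k=0$ is trivial. For the rest of the paper, assume that the lemma holds for some $k\le r$, and that it fails for $k+1$ with some $E$ and $P$. Let $d=k+1$ and $N=g\binom{k+L}{k}$.

By the induction hypothesis, $n_k$ of the processes in $P$ can create a $k$-cover $Z$. Let $X$ be the set of registers that $Z$ covers. The members of $Z$ take no further steps. Split the remaining processes of $P$ into a set $P_0$ of size $n_k$ and processes $q_1,\dots,q_N$. Let $P_j=P_0\cup\{q_1,\dots,q_j\}$. Let a process of $P_0$ perform $\update(1,0)$ alone, and call the resulting execution $E_1$. In every linearization of an extension of $E_1$, this update follows all other updates of $E_1$.

An execution is \emph{admissible} if it is a $P_N$-only extension of $E_1$ whose new updates write values in $\{0,\dots,d\}$.

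\begin{observation}\label{obs:X}
In an admissible execution, after $E_1$, a passive process of $P_N$ can cover only registers in $X$.
\end{observation}

\begin{proof}
Otherwise it forms a $(k+1)$-cover with $Z$. Let the other processes of $P$ finish their operations one by one. This gives the extension that we assumed not to exist.
\end{proof}

A vector is \emph{bad} if its first two components both equal $d$. An admissible execution is \emph{safe} if all of $P_N$ is idle at its end and, in each of its linearizations, the object never holds a bad vector after the last update of $E_1$. Execution $E_1$ is safe, and safe executions are settled.

\begin{observation}\label{obs:erase}
Every safe execution has a safe $P_0$-only extension in which each register of $X$ is written anew.
\end{observation}

\begin{proof}
Use the induction hypothesis to create a $k$-cover within $P_0$. By Observation~\ref{obs:X}, it covers exactly $X$. Let its members finish one by one. The new updates write values less than $d$, so they cannot make the vector bad. By Observation~\ref{obs:prefix}, the extension is safe.
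\end{proof}

For a safe execution $G$ and $0\le j\le N$, let $U_j(G)$ be the set of pairs $(R,x)$ with the following property: in some safe $P_j$-only extension of $G$, register $R$ holds $x$ at some point at or after the end of $G$. The next lemma is the only place where we use that registers are bounded.

\begin{lemma}\label{lem:stable}
There is a safe execution $E_2$ such that $U_j(G)=U_j(E_2)$ for every $j$ and every safe $P_j$-only extension $G$ of $E_2$.
\end{lemma}

\begin{proof}
The sets $U_j(G)$ are finite, and they can only shrink under safe $P_j$-only extensions. Let $G_{N+1}=E_1$. For $j=N,\dots,0$, let $G_j$ be a safe $P_j$-only extension of $G_{j+1}$ that minimizes $|U_j(G_j)|$. Let $E_2=G_0$. Since $P_0\subseteq\dots\subseteq P_j$, any safe $P_j$-only extension $G$ of $E_2$, including $E_2$ itself, is a $P_j$-only extension of $G_j$. By minimality, $U_j(G)=U_j(G_j)$.
\end{proof}

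Write $U_j$ for $U_j(E_2)$, and note that $U_0\subseteq U_1\subseteq\dots\subseteq U_N$. We say that a step reads or writes the pair $(R,x)$ if it reads $x$ from $R$ or writes $x$ to $R$.

\begin{lemma}\label{lem:hide}
Let $1\le j\le N$. Let $H$ be an admissible extension of $E_2$ in which the only operation that $q_j$ invokes after $E_2$ is one scan. If this scan reads only pairs in $U_{j-1}$, then it writes only pairs in $U_j$, and it does not return a bad vector.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_t$ be the reads and writes of the scan in $H$. We construct safe executions $H_0=E_2,H_1,\dots,H_t$, each a $P_{j-1}$-only extension of the previous one.
\begin{itemize}
\item If $e_i$ reads $(R,x)$, then $(R,x)\in U_{j-1}(H_{i-1})$ by Lemma~\ref{lem:stable}. Choose $H_i$ so that $R$ holds $x$ at some point between the ends of $H_{i-1}$ and $H_i$.
\item If $e_i$ writes to $R$, then $R\in X$ by Observation~\ref{obs:X}. By Observation~\ref{obs:erase}, choose $H_i$ so that $R$ is written after $H_{i-1}$.
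\end{itemize}
Now insert the scan into $H_t$, with the random outcomes that it had in $H$. Place its invocation right after $E_2$, each read at the point chosen for it, and each write immediately before the write chosen for it. The result is an execution: $q_j$ reads the same values as in $H$, and each of its writes is overwritten before anyone can read it. At the end, let $q_j$ finish alone, and call the whole execution $H'$. If the scan returns in $H$, then it returns the same vector in $H'$.

Deleting this scan from a linearization of $H'$ leaves a linearization of $H_t$. So $H'$ is a safe $P_j$-only extension of $E_2$, and every pair written by the scan belongs to $U_j$. The scan is linearized after the last update of $E_1$, so its result is not bad.
\end{proof}

We next reach a bad vector while keeping all register contents in $U_0$.

\begin{lemma}\label{lem:bad}
There is an admissible $P_0$-only extension $E_3$ of $E_2$ such that:
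\begin{enumerate}
\item[(i)] if register $R$ holds $x$ at the end of $E_3$, then $(R,x)\in U_0$;
\item[(ii)] if no update is invoked after $E_3$, then a scan invoked after $E_3$ can return only a bad vector.
\end{enumerate}
\end{lemma}

\begin{proof}
Starting after $E_2$, use the induction hypothesis to create a $k$-cover $Z'\subseteq P_0$. By Observation~\ref{obs:X}, it covers exactly $X$. Since $n_k\ge k+2$, there are two idle processes $u,v\in P_0$. Let $u$ perform $\update(2,0)$ and then $\update(1,d)$ alone. Next let $v$ perform $\update(2,d)$ alone. Finally, let $Z'$ perform its block write to $X$. This is $E_3$, and (ii) follows from Observation~\ref{obs:prefix}.

The update by $v$ writes to some register outside $X$. Otherwise $u$ could not distinguish $E_3$ from the execution with this update omitted. Yet a scan by $u$ must return $d$ in component 2 after the former, and 0 after the latter.

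Let $w$ be the last write of this update outside $X$, and let $H$ be the prefix of $E_3$ that ends just before $w$. Define a different extension $G$ of $H$ as follows. Process $u$ performs $\update(1,0)$ and then a scan, alone. Then $v$ performs $w$, and $Z'$ performs its block write. Finally, $v$ and the members of $Z'$ finish one by one.

The scan by $u$ returns 0 or $d$ in component 2. If it returned $d$, then $v$'s update would be spent at the end of that scan, while $v$ covers a register outside $X$. This contradicts Observation~\ref{obs:X}. So it returns 0, and every linearization of $G$ places $v$'s update after this scan. The last four updates of any such linearization are therefore
\[
\update(2,0),\quad\update(1,d),\quad\update(1,0),\quad\update(2,d),
\]
in this order. None of them produces a bad vector. The other updates invoked after $E_2$ write values less than $d$, and $E_2$ is safe. Hence $G$ is a safe $P_0$-only extension of $E_2$.

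Each register takes its final value from $E_3$ at some point of $G$ after $E_2$. Registers in $X$ do so after the block write, the target of $w$ does so after $w$, and all other registers do so at the end of $H$. This proves (i).
\end{proof}

Call an extension of $E_3$ \emph{ordered} if it meets two conditions after $E_3$. First, only $q_1,\dots,q_N$ take steps, and each invokes at most one operation, a scan. Second, whenever $q_j$ reads a register that has been written since $E_3$, the last writer of that register is some $q_i$ with $i<j$.

\begin{lemma}\label{lem:stuck}
In an ordered execution, no scan invoked after $E_3$ returns.
\end{lemma}

\begin{proof}
Ordered executions are admissible, and no $q_j$ takes a step between $E_2$ and $E_3$. We use induction on $j$. Suppose that, after $E_3$, each $q_i$ with $i<j$ writes only pairs in $U_i$. By Lemma~\ref{lem:bad}(i), $q_j$ then reads only pairs in $U_{j-1}$. By Lemma~\ref{lem:hide}, it writes only pairs in $U_j$ and does not return a bad vector. By Lemma~\ref{lem:bad}(ii), it cannot return any other vector.
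\end{proof}

If $k=0$, then $X$ is empty, so $q_1$ never writes when it runs alone after $E_3$. That run is ordered, and Lemma~\ref{lem:stuck} contradicts solo termination. This completes the induction step for $k=0$, and with it the proof of Theorem~\ref{thm:space}.

\subsection{A Long Ordered Execution}

Now let $1\le k\le r$. Divide $q_1,\dots,q_N$ into $\binom{k+L}{k}$ \emph{teams}, each of $g$ consecutive processes. Let $Q$ be a union of consecutive teams. An ordered execution is \emph{clean for $Q$} if every register written since $E_3$ was last written by a process whose index is below all indices in $Q$. For $0\le j\le k$, let
\[
t_j=(k-j)(b-1)+1.
\]

\begin{lemma}\label{lem:schedule}
Let $0\le j\le k$ and $\ell\ge0$, and let $Q$ consist of $\binom{j+\ell}{j}$ consecutive teams. After any ordered execution that is clean for $Q$, an adaptive adversary can produce, with probability 1, a finite sequence $\gamma$ of steps by $Q$ that keeps the execution ordered and satisfies:
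\begin{enumerate}
\item[(1)] each register written in $\gamma$ is covered by at least $t_j$ members of $Q$ just before its first write in $\gamma$;
\item[(2)] either $\gamma$ contains at least $(b+1)^\ell$ writes, or at its end there are $j+1$ registers, each covered by at least $t_j$ members of $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $j+\ell$. If $j=0$ or $\ell=0$, then $Q$ is one team. Run each member alone until it covers a register, invoking its scan first if necessary. No write occurs, so the execution stays ordered. By Lemma~\ref{lem:stuck} and solo termination, each member does come to cover a register, with probability 1. These registers lie in $X$. Since $|X|=k$ and $g>k(t_0-1)$, one of them is covered by at least $t_0\ge t_j$ members. If $j=0$ we stop. Otherwise $\ell=0$, and we let one member write to that register.

Now let $j,\ell\ge1$. Let $Q'$ consist of the first $\binom{j-1+\ell}{j-1}$ teams of $Q$, and $Q''$ of the remaining $\binom{j+\ell-1}{j}$. Apply the strategy for $(j-1,\ell)$ to $Q'$. If it produces at least $(b+1)^\ell$ writes, stop. Otherwise there is a set $Y$ of $j$ registers, each covered by at least $t_{j-1}=t_j+b-1\ge b$ members of $Q'$. The execution is now clean for $Q''$.

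Run the strategy for $(j,\ell-1)$ on $Q''$ a total of $b+1$ times. Between consecutive runs, let members of $Q'$ perform a block write to $Y$. There are enough covering processes for these $b$ block writes. Stop early in either of two cases.
\begin{itemize}
\item A run ends in the second alternative of (2). Then that alternative also holds for $Q$.
\item One of the first $b$ runs is about to write to a register $R\notin Y$. By (1) for that run, at least $t_j$ members of $Q''$ cover $R$. At most $b-1$ block writes have taken place, so each register of $Y$ is still covered by at least $t_j$ members of $Q'$. The second alternative of (2) holds with $Y\cup\{R\}$.
\end{itemize}
Every run that is followed by a block write has written only to $Y$. So the block write makes the execution clean for $Q''$ again, as the next run requires. Block writes contain no reads, so the execution stays ordered. If we never stop early, the runs contain at least $(b+1)(b+1)^{\ell-1}$ writes. This proves (2).

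For (1), consider the first write in $\gamma$ to some register. If it belongs to the strategy for $Q'$ or to a run of $Q''$, then (1) follows by induction, using $t_{j-1}\ge t_j$. Otherwise it belongs to the first block write, when the register is covered by at least $t_{j-1}$ members of $Q'$.
\end{proof}

Apply Lemma~\ref{lem:schedule} after $E_3$, with $j=k$, $\ell=L$ and $Q=\{q_1,\dots,q_N\}$. By Observation~\ref{obs:X}, these processes cannot cover $k+1$ registers. So with probability 1 their scans perform at least $(b+1)^L$ writes in total. Since $N\le n$, one of these scans takes at least $(b+1)^L/n$ steps in expectation. This contradicts the assumed step complexity. The induction step is complete, which proves Lemma~\ref{lem:cover} and Theorem~\ref{thm:lower}.

\begin{thebibliography}{99}

\bibitem{AADGMS93}
Y.~Afek, H.~Attiya, D.~Dolev, E.~Gafni, M.~Merritt, and N.~Shavit.
Atomic snapshots of shared memory. \emph{Journal of the ACM}, 40(4):873--890, 1993.

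\bibitem{AW15}
Z.~Aghazadeh and P.~Woelfel.
On the time and space complexity of ABA prevention and detection. In \emph{Proc.\ PODC}, 2015.

\bibitem{And94}
J.~H. Anderson.
Multi-writer composite registers. \emph{Distributed Computing}, 7(4), 1994.

\bibitem{AAC12}
J.~Aspnes, H.~Attiya, and K.~Censor-Hillel.
Polylogarithmic concurrent data structures from monotone circuits. \emph{Journal of the ACM}, 59(1), 2012.

\bibitem{AR98}
H.~Attiya and O.~Rachman.
Atomic snapshots in $O(n\log n)$ operations. \emph{SIAM Journal on Computing}, 27(2), 1998.

\bibitem{BL93}
J.~E. Burns and N.~A. Lynch.
Bounds on shared memory for mutual exclusion. \emph{Information and Computation}, 107(2), 1993.

\bibitem{FFR06}
P.~Fatourou, F.~E. Fich, and E.~Ruppert.
Time-space tradeoffs for implementations of snapshots. In \emph{Proc.\ STOC}, pages 169--178, 2006.

\bibitem{FFR07}
F.~Ellen (Fich), P.~Fatourou, and E.~Ruppert.
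Time lower bounds for implementations of multi-writer snapshots. \emph{Journal of the ACM}, 54(6), 2007.

\bibitem{GHHW16}
G.~Giakkoupis, M.~Helmi, L.~Higham, and P.~Woelfel.
Deterministic and fast randomized test-and-set in optimal space. arXiv:1608.06033, 2016.

\bibitem{Gri92}
A.~Griewank.
Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. \emph{Optimization Methods and Software}, 1(1), 1992.

\bibitem{IL93}
A.~Israeli and M.~Li.
Bounded time-stamps. \emph{Distributed Computing}, 6(4), 1993.

\bibitem{IS92}
A.~Israeli and A.~Shaham.
Optimal multi-writer multi-reader atomic register. In \emph{Proc.\ PODC}, 1992.

\bibitem{JTT00}
P.~Jayanti, K.~Tan, and S.~Toueg.
Time and space lower bounds for nonblocking implementations. \emph{SIAM Journal on Computing}, 30(2), 2000.

\bibitem{Ove22}
S.~Ovens.
The space complexity of scannable objects with bounded components. In \emph{Proc.\ DISC}, LIPIcs 246, article 30, 2022.

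\bibitem{WY26}
Y.~Wei and Y.~Yavari.
Upper and lower bounds on the space complexity of multi-word single-writer registers. arXiv:2608.19167, 2026.

\end{thebibliography}
\end{document}
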